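# Simulation of Finite Automata by Neural Nets of Prescribed Fan-in and Fan-out

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, how many neurons are needed to simulate every $m$-state finite automaton when each neuron has at most $F$ incoming and $F$ outgoing wires and one input bit must be read in every step. For all $F$ above an absolute constant the answer is $\Theta(m/F+\sqrt m)$. The construction delivers each output $O(\log m)$ steps after the corresponding input. Once $F$ exceeds a fixed power of $\log m$ it does so after two steps, the least possible number. The matching counting argument allows arbitrary real weights and needs only one of the two restrictions.

**Key Words and Phrases:** Mealy machines, threshold machines, fan-in, fan-out

## 1. Introduction

Minsky's construction [12] simulates any $m$-state automaton with binary input and output by a net of $2m+1$ threshold cells. Alon, Dewdney, and Ott [1] placed the number of cells needed in the worst case between $\Omega((m\log m)^{1/3})$ and $O(m^{3/4})$. They also considered cells with few connections. For fixed fan-in they proved a linear lower bound, and suspected that the truth may be superlinear. For fixed fan-out they proved $\Omega((m\log m)^{1/2})$, and obtained a linear bound only by also restricting the weights and thresholds.

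Horne and Hush [6] and Indyk [7] lowered the general upper bound to $O(\sqrt m)$. They showed this to be optimal if the state is held in $\lceil\log m\rceil$ cells [6], or if the weights are polynomially bounded [7]. Horne and Hush also gave nets of fan-in two with $O(m)$ cells. These constructions evaluate a circuit of several layers between successive inputs, and for fan-in two the number of layers grows with $m$. We know of no earlier tight bound between the extremes of constant and unlimited fan-in.

This paper finds the whole trade-off. We keep the timing in the definition of [1]: every cell takes one time step, and a new input bit arrives in every step. A net has *lag* $\Delta$ if its response to the input of time $t$ appears at time $t+\Delta$. In this convention Minsky's net has lag 2, and a smaller lag is in general impossible. A net has *degree* at most $F$ if every cell, including the input cell, has fan-in and fan-out at most $F$. The main result is:

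**THEOREM 1.1.** *There are constants $F_0,C_1$ such that, for all $m\ge2$ and $F\ge F_0$, every $m$-state Mealy machine is simulated by a net of degree at most $F$ with*

$$\text{at most } C_1\left(m/F+\sqrt m\right)\text{ cells}\tag{1.1}$$

*and lag at most $C_1\log m$. If $F\ge(\log m)^{C_1}$, the lag is 2.*

The weights and thresholds used are integers of absolute value at most $F$. Arbitrary real weights do no better:

**THEOREM 1.2.** *For every $a>0$ there is a $C_2>0$ such that, for all large $m$, some $m$-state Mealy machine has the following property. Every net that simulates it with lag at most $a\log m$ has at least $C_2m$ wires. If all fan-ins are at most $F$, or if all fan-outs except that of the input cell are at most $F$, then the net has*

$$\text{at least } C_2\left(m/F+\sqrt m\right)\text{ cells}.\tag{1.2}$$

Thus fan-in and fan-out are equally restrictive, and the bound $(m\log m)^{1/2}$ of [1] for fixed fan-out becomes linear. For $F\ge\sqrt m$ we recover the order of growth found in [6, 7].

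For fixed $F\ge F_0$, Theorem 1.1 rules out the suspected superlinear growth if a logarithmic lag is tolerated. Two further results concern fixed fan-in together with fixed lag.

**THEOREM 1.3.** *For every $\Delta$ there is a Mealy machine that no net of fan-in two, of any size, simulates with lag $\Delta$.*

**THEOREM 1.4.** *If logarithmic space is contained in nonuniform $NC^1$, then Theorem 1.1 holds, for suitable constants, with lag 2 for all $F\ge F_0$.*

So a superlinear lower bound at lag 2 for every fixed fan-in would separate these two complexity classes.

Section 2 outlines the counting argument. Section 3 supplies the facts we need about Mealy machines. Section 4 proves Theorems 1.2 and 1.3, and Section 5 proves Theorems 1.1 and 1.4. We write $\log$ for the logarithm to base 2.

## 2. The Lower Bound

*Definition 2.1.* $K(m,F,\Delta)$ is the least $K$ such that every $m$-state Mealy machine is simulated, with lag at most $\Delta$, by a net of degree at most $F$ with at most $K$ cells.

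For $F\ge F_0$, Theorems 1.1 and 1.2 give

$$K(m,F,C_1\log m)=\Theta\left(m/F+\sqrt m\right),\tag{2.1}$$

uniformly in $F$. They give the same estimate for $K(m,F,2)$ when $F\ge(\log m)^{C_1}$.

As in [1], the lower bound compares a number of machines with a number of nets. Section 3 exhibits $2^{\Omega(m\log m)}$ machines that can be told apart by fewer than $m$ input words of length $O(\log m)$. Counting all nets would be wasteful, since a cell of fan-in $F$ can compute $2^{\Theta(F^2)}$ functions. We count only what nets do on these few words. Section 4 shows that nets with $E$ wires have $2^{O(E\log m)}$ behaviors on them, which forces $E=\Omega(m)$.

## 3. Mealy Machines

A Mealy machine consists of a finite set of states, maps $f_0,f_1$ from states to states, and maps $g_0,g_1$ from states to $\{0,1\}$. On the input bits $I(0),I(1),\ldots$ its states and outputs obey

$$S(t+1)=f_{I(t)}(S(t)),\qquad O(t)=g_{I(t)}(S(t)).\tag{3.1}$$

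**LEMMA 3.1.** *Let $n=2^k\le m/3$, with $k\ge1$. For each of the $n^n$ maps $\pi:\{0,1\}^k\to\{0,1\}^k$ there is an $m$-state machine $M_\pi$, with a distinguished start state, such that on any input beginning with $x\in\{0,1\}^k$,*

$$O(k+1)\cdots O(2k)=\pi(x).\tag{3.2}$$

**PROOF.** Take as states the $2n-1$ words of length at most $k$, a state $[y]$ for each $y\in\{0,1\}^k$, and unreachable states to make up the number. Start at the empty word. A word of length less than $k$ is extended by the input bit, and a word $x$ of length $k$ moves to $[\pi(x)]$. These moves output 0. The state $[y]$ outputs the first bit of $y$ and shifts $y$ cyclically to the left. □

For the construction we want the output to be a function of the state, and every start state to have an infinite past.

**LEMMA 3.2.** *For each $m$-state Mealy machine there are a set $Q$ of $3m$ states, an action $q\mapsto q\cdot w$ of binary words on $Q$, and a map $o:Q\to\{0,1\}$ with the following property. For each start state $s$ there is a $q_s\in Q$ with $q_s\cdot0=q_s$ such that, if $q(0)=q_s\cdot1$ and $q(t+1)=q(t)\cdot I(t)$, then*

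$$O(t)=o(q(t+1))\qquad(t\ge0).\tag{3.3}$$

**PROOF.** Take the pairs $(s,b)$ with $b\in\{0,1\}$, and set $(s,b)\cdot i=(f_i(s),g_i(s))$ and $o(s,b)=b$. Add states $q_s$ with $q_s\cdot0=q_s$, $q_s\cdot1=(s,0)$, and $o(q_s)=0$. □

## 4. Threshold Machines

A threshold machine, or *net*, has cells $1,\ldots,K$ and an input cell 0, with real weights $w_{ij}$ and thresholds $\theta_j$. The values $x_j(t)\in\{0,1\}$ satisfy $x_0(t)=I(t)$ and

$$x_j(t+1)=1\iff\sum_{i=0}^K w_{ij}x_i(t)\ge\theta_j\qquad(1\le j\le K).\tag{4.1}$$

A *wire* is a pair $(i,j)$ with $w_{ij}\ne0$. The *configuration* at time $t$ is $(x_1(t),\ldots,x_K(t))$.

*Definition 4.1.* A net *simulates* a Mealy machine *with lag* $\Delta$ if for each start state there is an initial configuration such that $x_K(t+\Delta)=O(t)$ for all inputs and all $t\ge0$.

Nothing is assumed about how states are represented. Since $x_K(t+1)$ is monotone in $I(t)$, in a direction that does not depend on the configuration, a machine that copies its input in one state and negates it in another needs lag at least 2.

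Counting behaviors one time step after another, as is usual for recurrent nets (see Koiran and Sontag [8]), would lose a factor $\log m$ in Theorem 1.2. We use an entropy estimate instead. Bounds with a single logarithm for sequential prediction in VC classes were obtained by Wu and Szpankowski [13], and we claim no novelty for the next lemma. We prove the form we need, using the cubes of the one-inclusion graph [4] and a symmetry argument in the manner of Clarkson and Shor [3]. The entropy $H$ is taken with natural logarithms.

**LEMMA 4.1.** *Let $\mathcal H$ be a class of Boolean functions on a finite set, of VC dimension at most $D$. Let $(\xi_i,y_i)_{i\le N}$ be an exchangeable random sequence such that, always, some $\varphi\in\mathcal H$ has $\varphi(\xi_i)=y_i$ for all $i$. Then*

$$\sum_{i=1}^N H(y_i\mid\xi_1,\ldots,\xi_i,y_1,\ldots,y_{i-1})\le6D(1+\ln N).\tag{4.2}$$

**PROOF.** Call $T\subseteq\{1,\ldots,i\}$ *free at stage $i$* if $\mathcal H$ realizes on $\xi_1,\ldots,\xi_i$ every labeling that agrees with $y_1,\ldots,y_i$ outside $T$. Free sets have at most $D$ elements, and their subsets are free. Let $a_i\ge1$ be their number, with $a_0=1$. Let $b_i$ be the number that contain $i$.

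If $T$ is free at stage $i$, then $T\setminus\{i\}$ is free at stage $i-1$. Hence $a_i\le2a_{i-1}$.

Let $a_i^0,a_i^1$ be the values of $a_i$ obtained on replacing $y_i$ by 0 and by 1. The $b_i$ sets that contain $i$ are counted in both. Any other set $T$ that is counted is free at stage $i-1$, and it is counted in both exactly when $T\cup\{i\}$ is free. Therefore $a_i^0+a_i^1\le a_{i-1}+3b_i$.

Assign to the label $y$ the probability $a_i^y/(a_i^0+a_i^1)$. This depends only on the variables conditioned on in (4.2). By Gibbs' inequality, the $i$th term of (4.2) is at most

$$\mathbb E\ln\frac{a_{i-1}+3b_i}{a_i}\le\mathbb E\ln a_{i-1}-\mathbb E\ln a_i+6\,\mathbb E\frac{b_i}{a_i}.\tag{4.3}$$

For each $j\le i$ consider the fraction of the free sets at stage $i$ that contain $j$. These fractions sum to at most $D$, and by exchangeability they have equal expectations. So $\mathbb E(b_i/a_i)\le D/i$. Summing (4.3) over $i$ gives (4.2). □

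The *history* of a net on a set of input words of length $d$ is the list of its configurations at times $1,\ldots,d$ on each of the words.

**LEMMA 4.2.** *Fix $K$ cells, a set of $E$ wires, an initial configuration, and $n$ input words of length $d$. As the weights and thresholds vary, the number $V$ of histories satisfies*

$$\ln V\le24(E+K)(1+d+2\ln n).\tag{4.4}$$

**PROOF.** Choose one net for each history, and let $W$ be uniformly distributed on these nets. Put $N=n^22^d$. For $i\le N$ choose, independently of each other and of $W$, a uniformly random word $u_i$ from the given set and a length $L_i\in\{1,\ldots,d\}$ with $\Pr(L_i\ge\ell)=2^{1-\ell}$. Then

$$\Pr(L_i\ge\ell)\le2\Pr(L_i=\ell).\tag{4.5}$$

Let $\gamma_{i,\ell}$ be the configuration of $W$ at time $\ell$ on input $u_i$, and put $Z_i=(u_i,L_i,\gamma_{i,1},\ldots,\gamma_{i,L_i})$.

With probability at least $1-ne^{-2n}\ge1/2$, every word is drawn at least once with length $d$. In that event $Z_1,\ldots,Z_N$ determine $W$. So the mutual information between $W$ and $(Z_1,\ldots,Z_N)$ is at least $\frac12\ln V$.

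Now expand this mutual information by the chain rule. The pair $(u_i,L_i)$ is independent of $(W,Z_{<i})$, and together with $W$ it determines $Z_i$. Hence the $i$th term equals

$$\sum_{\ell=1}^d\Pr(L_i\ge\ell)\,H(\gamma_{i,\ell}\mid u_i,\gamma_{i,<\ell},Z_{<i}).$$

By (4.5) this is at most

$$2H(\gamma_{i,L_i}\mid u_i,L_i,\gamma_{i,<L_i},Z_{<i}).\tag{4.6}$$

Let $\xi_i$ consist of the input bit and the configuration at time $L_i-1$ in the $i$th run. Let $y_{ij}$ be the value of cell $j$ at time $L_i$ in that run. The conditioning in (4.6) determines $\xi_1,\ldots,\xi_i$ and all $y_{i'j}$ with $i'<i$. So (4.6) is at most

$$2\sum_{j=1}^K H(y_{ij}\mid\xi_1,\ldots,\xi_i,y_{1j},\ldots,y_{i-1,j}).$$

For fixed $j$ the pairs $(\xi_i,y_{ij})$ are independent and identically distributed given $W$, and hence exchangeable. They are labeled by a threshold function of the $e_j$ cells wired to $j$. Such functions have VC dimension at most $e_j+1$, and $\sum_j(e_j+1)=E+K$. Lemma 4.1 now gives $\frac12\ln V\le12(E+K)(1+\ln N)$, which implies (4.4). □

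**PROOF OF THEOREM 1.2.** Let $n=2^k$ satisfy $m/6<n\le m/3$. Suppose that every $M_\pi$ is simulated with lag at most $a\log m$ by a net with at most $E$ wires, where $1\le E\le m$. After deleting isolated cells other than the output cell, we have $K\le2E+1$.

There are $2^{O(E\log m)}$ choices of $K$, the wires, the lag $\Delta$, and the initial configuration. For each choice apply Lemma 4.2 to the words $x\in\{0,1\}^k$, padded with zeros to length $2k+\Delta$. There are $2^{O(E\log m)}$ histories, and by (3.2) the history determines $\pi$. Hence $n\log n=O(E\log m)$, and so some $M_\pi$ requires $\Omega(m)$ wires.

A net has at most $K(K+1)$ wires. Under either restriction in the theorem it also has at most $(F+1)K$ wires. This gives (1.2). □

**PROOF OF THEOREM 1.3.** Take a machine that has, for every $\varphi:\{0,1\}^n\to\{0,1\}$, a start state from which $O(n-1)=\varphi(I(0),\ldots,I(n-1))$. Suppose that a net of fan-in two simulates it with lag $\Delta$. Unfold $x_K(n-1+\Delta)$ into a binary tree. The input $I(t)$ occurs only at leaves of depth $n-1+\Delta-t$.

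Put $k=\Delta+1$, and let $i\ge0$ be a multiple of $k$ with $i+k\le n$. Let the last $i+k$ arguments of $\varphi$ vary, and set all other inputs to zero. Call the earliest $k$ of the varying inputs the *block*. They occur at depths $\Delta+i,\ldots,2\Delta+i$.

The root is a fixed function of the last $i$ arguments and of the at most $2^{\Delta+i}$ nodes at depth $\Delta+i$. Suppose that $\alpha$ of these nodes have a block input in their subtree. For a given initial configuration, these $\alpha$ nodes are functions of the block and the others are constants. Every function of $i+k$ bits must be obtained from some initial configuration, so

$$2^{\Delta+i}+\alpha2^k\ge2^{i+k}.$$

Thus $\alpha\ge2^{i-1}$, and the leaves that carry block inputs contribute at least $2^{-2\Delta-1}$ to the sum $\sum_{\text{leaves}}2^{-\text{depth}}$. This sum is at most 1, and different values of $i$ give disjoint blocks. Hence $\lfloor n/k\rfloor\le2^{2\Delta+1}$, which fails for large $n$. □

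## 5. Constructing Nets of Small Degree

A signal needs about $\log m/\log F$ steps to cross a net of degree $F$, and inputs keep arriving meanwhile. We therefore advance the state in batches of $P$ inputs. To obtain lag 2, we prepare the outputs for all continuations of the input and choose among them at the last moment. The work lies in handling a batch in $P$ steps with only $O(m/F)$ cells.

Throughout, $Q$ is as in Lemma 3.2, and we write $m$ for $|Q|$. This affects only the constants. We may assume that $m$ is large, by adding unreachable states and enlarging $F_0$ and $C_1$. We may also assume that $F\le\sqrt m$, since a net of degree $\lfloor\sqrt m\rfloor$ serves for all larger $F$. Put

$$\lambda=\lceil\log m/\log F\rceil.$$

Our components may have several inputs and outputs. A component computes a function *with delay* $\tau$ if, for every $t$, its outputs at time $t+\tau$ are that function of its inputs at time $t$. A *delay line* is a path of copying cells, which keeps the recent values of a signal available. A *clock* is a cycle of $P$ copying cells of which exactly one fires. A *circuit* consists of AND, OR, and NOT gates of unlimited fan-in, and its size counts inputs, gates, and wires.

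**LEMMA 5.1.** *In degree $F$, a signal can be distributed to $n\le m^2$ cells, and the AND or OR of $n\le m^2$ signals can be formed, with $O(n/F+\lambda)$ cells and a delay $O(\lambda)$ that does not depend on $n$. A circuit of size $S\le m^2$ and depth $d$ can be computed with $O(Sd\lambda)$ cells and delay $O(d\lambda)$.*

**PROOF.** Use an $F$-ary tree whose levels have $\lceil n/F^j\rceil$ cells, for $1\le j\le2\lambda$. Given a circuit, insert copying gates so that all wires join consecutive layers. Then replace each gate by one such tree, and its outgoing wires by another. □

*Definition 5.1.* Give the states distinct binary *names* of equal length, and let $P$ be even. A *stepper of period $P$* is a component that, from a suitable initial configuration, behaves as follows. At each of the times $0,P,2P,\ldots$ it receives a *request*, consisting of the name of a state $q$ and a word $u\in\{0,1\}^P$. Exactly $P$ steps later it shows the name of $q\cdot u$ and the bits $o(q\cdot w)$ for all prefixes $w$ of $u$. Its inputs at other times are arbitrary. The stepper is *far-sighted* if it shows $o(q\cdot w)$ for all words $w$ of length at most $5P$.

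Hiding communication delay by preparing a neighborhood of logarithmic radius is an idea familiar from the simulation of parallel computers; see Meyer auf der Heide [11].

**LEMMA 5.2.** *There is an absolute constant $A$ with the following property. Let $F\ge A$ and $A\lambda\le P\le(\log m)/A$. A stepper of period $P$ and degree at most $F$ can be extended by $O(\sqrt m)$ cells to a net of degree at most $F$ that simulates the machine with lag $3P+1$. A far-sighted stepper can be so extended with lag 2.*

**PROOF.** Imagine that the machine rests in $q_s$, reading zeros, until it reads a 1 at time $-1$. This defines $q(t)$ for all integers $t$. We start the net at time $-4P$ with a request for $q_s$ and $0^P$. The configuration reached at time 0 will be the initial configuration for $s$.

Feed the name shown by the stepper back as the name in its next request, and take $u$ from a delay line on the input. By induction, the request at time $jP$ consists of the name of $q((j-1)P)$ and the word $I((j-1)P)\cdots I(jP-1)$. Add a clock, and delay lines for the input and the bits $o(\cdot)$. At a time $t$ with $(j+1)P\le t<(j+2)P$, these lines hold the bits that answer that request. They also hold the fewer than $3P$ inputs $I((j-1)P),\ldots,I(t-1)$.

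One of the answer bits is $o(q(t-2P))=O(t-2P-1)$. A circuit of constant depth selects it using the clock. By Lemma 5.1 we can give this circuit delay exactly $P$, which yields lag $3P+1$.

Suppose now that the stepper is far-sighted. Then the bits $o(q(t)\cdot w)$ with $|w|=2P$ are all among the answer bits. A circuit of constant depth and size $O(2^{6P})$ selects them, by trying every clock position and every value of the recent inputs. Give it delay exactly $P+1$.

Define *stage $i$* to be a set of $16^i$ cells that hold, at each time $t$, the bits

$$o\big(q(t-2i-1)\cdot w\big),\qquad w\in\{0,1\}^{4i}.\tag{5.1}$$

We have just built stage $P/2$. To pass from stage $i$ to stage $i-1$, take a cell for each $v\in\{0,1\}^4$ and $w\in\{0,1\}^{4i-4}$. It fires at time $t+1$ if cell $vw$ of stage $i$ fires at time $t$ and

$$I(t-2i-1)\cdots I(t-2i+2)=v.$$

The OR over $v$ of these cells holds $o(q(t-2i+3)\cdot w)$ at time $t+2$. This is (5.1) for $i-1$.

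The inputs are supplied by a 4-ary copying tree rooted at the input cell. Its level $e$ holds $4^e$ copies of $I(t-e)$. The passage from stage $i$ uses levels $2i-2,\ldots,2i+1$, each of which has at least $16^{i-1}$ cells. Each level serves at most two stages, so fan-out $4+32$ suffices in the tree.

Stage 0 is the output cell. It holds $o(q(t-1))=O(t-2)$. The first answer appears at time $-3P$, so all stages are correct before time 0. We have added $O(2^{6P}\log m)$ cells, which is $O(\sqrt m)$ if $A\ge13$. □

For large $F$, a table serves as a stepper. The next lemma is a version, with control of the degree, of the kind of table used by Lupanov [10] and Indyk [7].

**LEMMA 5.3.** *Let $m^{1/20}\le F\le\sqrt m$ and $m\le n=2^b\le m^2$. Every function from $b$ bits to at most $2\log m$ bits can be computed in degree $F$ with $O(n/F)$ cells and delay $O(1)$. The implied constants are absolute.*

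**PROOF.** Let $Y$ be the power of two with $F/8<Y\le F/4$. Regard the argument as a row $i$, one of $n/Y$, and a column $y\in\{1,\ldots,Y\}$. Cut the value into $O(1)$ digits from $\{1,\ldots,Y\}$, and treat each digit separately.

In each row, the map from columns to digits is a permutation followed by a nondecreasing map. Under either kind of map, the preimage of each value $v$ is an interval $[a_{iv},b_{iv}]$, where we write the empty interval as $[1,0]$. It suffices to compute tables with this interval property, since two of them can be placed in series.

Take a cell $r_i$ for each row, which fires when that row is addressed. Divide the rows into groups of $Y$. For each group $G$ and each $v$, two cells test

$$y\ge\sum_{i\in G}a_{iv}r_i\qquad\text{and}\qquad y\le\sum_{i\in G}b_{iv}r_i,\tag{5.2}$$

and a third cell forms their AND. These are threshold tests, because $y$ is an affine function of its binary digits. Exactly one AND cell fires, namely the one for the addressed group and the correct value. Each bit of the value is therefore an OR of AND cells.

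So far there are $4n/Y$ cells, each of degree at most $F$. Distributing the argument and collecting the value takes $O(\log m)$ trees of $O(n/F^2+1)$ cells each. Since $\lambda\le20$, their delays are constant, and delay lines of constant length align the signals. □

For small $F$ this method fails. The period must grow with $\lambda$, and the table would have $2^Pm$ entries. Instead we send tokens through a copy of the transition graph, in which many vertices share each cell.

A *gated graph* is a directed graph in which each vertex has a *type*. In one *round* some types are declared *open*. The set $X$ of *active* vertices is then replaced by the set of vertices of open type that have an in-neighbor in $X$. We store $X$ as in a Bloom filter [2].

**LEMMA 5.4.** *Fix $D$, let $m$ be large, and let $12D\le F\le m^{1/20}$. Consider a gated graph with at most $Dm$ vertices, in- and out-degrees at most $D$, and at most $m^{1/10}$ types. Let $\mathcal X$ be a family of at most $m^2$ vertex sets, each of size at most $m^{1/10}$.*

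*Then a component of degree at most $F$ with $O(m/F)$ cells performs one round every two steps, for as long as the active set stays in $\mathcal X$. For each type it has a control input, which opens the type, and an output, which reports whether the type has an active vertex. Controls and reports act with fixed delays $O(\lambda)$.*

**PROOF.** Add isolated vertices so that every type has at least $\sqrt m$ vertices. There are still $O(m)$ vertices. Put $b=\lfloor F/(12D)\rfloor$. Order the vertices of each type at random, and cut them into *buckets* of size $b$, the last possibly smaller. Do this 12 times independently. The 12 partitions have $O(m/F)$ buckets in all. In each partition, two given vertices share a bucket with probability at most $b/\sqrt m$.

Let $\Gamma(\beta)$ be the set of in-neighbors of the vertices in bucket $\beta$. We claim that the partitions can be chosen with the following property.

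$(*)$ If $X\in\mathcal X$, if $\beta$ belongs to partition $i$, and if $X\cap\Gamma(\beta)=\emptyset$, then for some $j\ne i$ no bucket of partition $j$ meets both $X$ and $\Gamma(\beta)$.

Condition on partition $i$, and fix such $X$ and $\beta$. A given $j\ne i$ fails with probability at most

$$|X|\cdot Db\cdot b/\sqrt m\le m^{1/10}F^2/\sqrt m\le m^{-3/10}.\tag{5.3}$$

All eleven fail with probability at most $m^{-33/10}$. There are $O(m^3)$ pairs $(X,\beta)$, so the claim follows.

Take a cell $y_\beta$ for each bucket, and represent $X$ by firing those $y_\beta$ for which $\beta$ meets $X$. For $\beta$ in partition $i$ and each $j\ne i$, take a cell $z_{\beta j}$. It is the OR of the cells $y_{\beta'}$, over the buckets $\beta'$ of partition $j$ that meet $\Gamma(\beta)$. Let $y_\beta$ be the AND of its eleven cells $z_{\beta j}$ and the control signal for its type.

If $X$ meets $\Gamma(\beta)$, then all eleven cells fire. Otherwise, by $(*)$, one of them does not. After two steps the cells $y_\beta$ therefore represent exactly the new active set.

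Each $z_{\beta j}$ has fan-in at most $Db$. Each $y_\beta$ has fan-in 12 and feeds at most $11Db$ cells $z$. The report for a type is the OR of its cells $y_\beta$, which adds one to their fan-out. The trees for controls and reports need $O(m/F+m^{1/10}\lambda)=O(m/F)$ cells. □

The transition graph may have large in-degrees. Replacing them by balanced trees could cost $\Theta(\log m)$ rounds per transition. We use weighted trees, as in Hoover, Klawe, and Pippenger [5], and arrange that their delays telescope, as in retiming [9].

**LEMMA 5.5.** *Let $\Sigma=\{0,1\}^c$, and let $R\ge2|\Sigma|$ be an integer. There are integers $0\le h(q)\le\log_R(2m)$ and a forest, directed toward its roots, with $O(|\Sigma|m)$ vertices and in-degrees at most $R$, such that the roots are the states and each pair $(p,a)\in Q\times\Sigma$ is a leaf joined to the root $p\cdot a$ by a path of length*

$$h(p\cdot a)+2-h(p)\ge1.\tag{5.4}$$

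**PROOF.** Put

$$\omega(q)=\sum_{i\ge0}(2|\Sigma|)^{-i}\,\big|\{(p,v)\in Q\times\Sigma^i:p\cdot v=q\}\big|,\qquad h(q)=\lfloor\log_R\omega(q)\rfloor.$$

Then $\omega(q)\ge1$ and $\sum_q\omega(q)=2m$. Summing over the pairs $(p,a)$ with $p\cdot a=q$, we have

$$\sum R^{h(p)}\le\sum\omega(p)=2|\Sigma|(\omega(q)-1)<R^{h(q)+2}.\tag{5.5}$$

In particular $h(p)\le h(q)+1$ for these pairs.

If there are no such pairs, let $q$ be an isolated root. Otherwise place each pair $(p,a)$ on level $h(p)$. For $\ell=0,\ldots,h(q)+1$ in turn, divide the vertices on level $\ell$ into as few groups of size at most $R$ as possible, and give each group a new parent on level $\ell+1$. By induction, the number of new vertices on level $\ell$ is

$$\Big\lceil\sum_{h(p)<\ell}R^{h(p)-\ell}\Big\rceil.$$

By (5.5), level $h(q)+2$ has a single vertex, which we call $q$. This gives (5.4). Summing over $\ell$, the number of new vertices is at most the number of leaves plus $h(q)+2$. Finally, $\sum_q h(q)\le2m$. □

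**LEMMA 5.6.** *For every sufficiently small $\delta>0$ there are constants $F_0,C$ such that the following holds for large $m$. Let $P$ be the largest multiple of 256 not exceeding $\delta\log m$, and let $F_0\le F\le m^{1/20}$. Then there is a stepper of period $P$ and degree at most $F$ with $O(m/F)$ cells. If $F\ge(\log m)^C$, it can be made far-sighted.*

**PROOF.** Put $c=256$, $\Sigma=\{0,1\}^c$, and $k=5P/c$. Given $\delta$, choose a constant power of two $R\ge2|\Sigma|$ with $\log_R(2m)\le P/100$, and apply Lemma 5.5. The constants in exponents $O(P)$ below are absolute. Other implied constants may depend on $\delta$ and $R$. We choose $F_0$ and $C$ last.

*Names.* Let

$$U(q)=\{q\cdot v:v\in\Sigma^i,\ 0\le i\le k\}.$$

This set has at most $2^{5P+1}$ elements. A random map $Q\to\{0,1\}^{16P}$ fails to be injective on it with probability at most $2^{-P}$. Put $J=\lceil3/\delta\rceil$, so that $m2^{-PJ}<1$. There are then *hash maps* $\eta_1,\ldots,\eta_J$ such that, for each $q$, some $\eta_{j(q)}$ is injective on $U(q)$.

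The name of a state $p$ lists:

- a serial number, and the index $j(p)$;
- the hash values $\eta_j(p)$ and $\eta_j(p\cdot a)$, for all $j\le J$ and $a\in\Sigma$;
- the bits $o(p\cdot w)$, for $|w|<c$.

A name has $O(\log m)$ bits. Cut it into $O(1)$ *pieces* of at most $P$ bits.

*The graph.* Begin with the forest of Lemma 5.5, and make three additions.

1. Add a *source* vertex with a loop. Make it the root of an outward $R$-ary tree of depth $\sigma=\lceil\log_Rm\rceil$ with $m$ leaves, in which the base-$R$ digits of the serial number of $q$ lead to the leaf for $q$. The type of a nonroot vertex of this tree consists of its depth and its last digit. Join the leaf for $q$ to the state vertex $q$ by a path of length $h(q)+1$.
2. Add an edge from each state $p$ to each leaf $(p,a)$ of the forest. Give that leaf the type $(h(p),a)$.
3. For each state $p$, each $j\le J$, and each piece number $e$, add a *report vertex* with an edge from $p$. Its type is
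$$\big(h(p),\ j,\ e,\ \eta_j(p),\ \text{piece $e$ of the name of }p\big).\tag{5.6}$$

These three kinds of type are kept distinct. All remaining vertices have one further type. That type and the types (5.6) are always open.

The graph has $O(m)$ vertices and bounded degrees. It has $O(2^{17P}\log m)$ types, which is at most $m^{1/10}$ for small $\delta$.

*A run.* A run is specified by a state $q$ and sets $S_1,\ldots,S_k\subseteq\Sigma$. It begins with only the source active. In rounds $1,\ldots,\sigma$, open in turn the types that spell the serial number of $q$. Put $r_i=\sigma+1+3i$. For each height $h$, each $1\le i\le k$, and each $a\in S_i$, open the type $(h,a)$ in round $r_{i-1}+h+1$. The types in items 1 and 2 are closed in all other rounds. We claim that

$$p\text{ is active after round }r\iff r=r_i+h(p)\text{ and }p\in q\cdot S_1\cdots S_i\text{ for some }0\le i\le k.\tag{5.7}$$

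Indeed, the token from the source reaches $q$ in round $r_0+h(q)$. A token that reaches $p$ in round $r_i+h(p)$ enters $(p,a)$ in the next round exactly when $i<k$ and $a\in S_{i+1}$. By (5.4) it then reaches $p\cdot a$ in round $r_{i+1}+h(p\cdot a)$. State vertices are activated in no other way, so (5.7) follows by induction.

Consequently only the source remains active after

$$\sigma+3k+\log_R(2m)+3<P/8$$

rounds, and the graph is ready for another run.

For a request $(q,u)$ we use one of two runs. In the *narrow* run, $S_i$ consists of the $i$th block of $c$ bits of $u$ for $i\le P/c$, and is empty for larger $i$. In the *wide* run, every $S_i$ equals $\Sigma$.

In either run, an active vertex lies on the path from the source to $q$, or is a state of $U(q)$, or is a report vertex of such a state, or lies on one of the $|\Sigma|$ forest paths entered from such a state. So at most $O(2^{5P}\log m)\le m^{1/10}$ vertices are active. Over all requests and rounds, at most $m(2^P+1)P\le m^2$ active sets occur. Lemma 5.4 therefore carries out these runs with $O(m/F)$ cells.

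*Timing.* Keep the request in delay lines and add a clock. The control signals are computed from these by a circuit of constant depth. A run takes at most $P/4$ steps, and the controls and reports add $O(\lambda)$ steps. If $F_0$ is large, the total is at most $P/2$.

Pass the reports through delay lines as well. Then, $P/2$ steps after a request, that request and the reports of all rounds of its run are available in fixed cells. It remains to compute the answer from them with delay at most $P/2$, which we then pad to exactly $P/2$.

*Reading a narrow run.* Fix $i\le P/c$ and $e$. By (5.7), there is exactly one type of the form $(h,1,e,\cdot,\cdot)$, with $h$ arbitrary, that is reported in round $r_i+h+1$. It carries piece $e$ of the name of the state reached after $i$ blocks of $u$. Each bit of that name is thus an OR of reports.

These names include that of $q\cdot u$. They also contain the bits $o(q\cdot w)$ for all prefixes $w$ of $u$, which can be selected using $u$. The circuit has constant depth, so its delay is $O(\lambda)\le P/2$. This gives a stepper.

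*Reading a wide run.* Read $j=j(q)$ from the request. By (5.7), the states that report during the run are exactly those of $U(q)$, and their values under $\eta_j$ are distinct. Taking ORs of reports over all rounds therefore gives, in constant depth, the table

$$\eta_j(p)\longmapsto\text{name of }p\qquad(p\in U(q)),\tag{5.8}$$

with zeros at unused hash values. For each $a\in\Sigma$, this table contains a map $\tau_a$ on hash values such that $\tau_a(\eta_j(p))=\eta_j(p\cdot a)$ for all $p\in U(q)$. Hence

$$\eta_j(q\cdot a_1\cdots a_i)=\tau_{a_i}\circ\cdots\circ\tau_{a_1}(\eta_j(q))\qquad(i\le k).\tag{5.9}$$

Two maps on $2^{16P}$ points, given as tables, can be composed in constant depth and size $2^{O(P)}$. Using balanced trees of compositions, we evaluate (5.9) for all words $a_1\cdots a_i$ at once, in depth $O(\log k)$ and size $2^{O(P)}$.

Looking up the results in (5.8) gives the names of all the states $q\cdot a_1\cdots a_i$. These contain $o(q\cdot w)$ for every $|w|\le5P$, and the name of $q\cdot u$ is selected using $u$. The delay is $O(\lambda\log\log m)$. This is at most $P/2$ when $F\ge(\log m)^C$ and $C$ is large. This gives a far-sighted stepper.

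In both cases the auxiliary circuits and delay lines use $2^{O(P)}(\log m)^{O(1)}$ cells. For small $\delta$ this is $O(\sqrt m)$, and hence $O(m/F)$. □

**PROOF OF THEOREM 1.1.** If $F\le m^{1/20}$, apply Lemma 5.6 with $\delta\le1/A$, and take $F_0$ large enough that $P\ge A\lambda$. Lemma 5.2 completes the net.

If $m^{1/20}<F\le\sqrt m$, use serial numbers as names. Let $P$ be an even constant that exceeds both $20A$ and the delay in Lemma 5.3. The answer of a far-sighted stepper is a function of $\lceil\log m\rceil+P$ bits, and has $\log m+O(1)$ bits. Lemma 5.3, followed by delay lines, gives such a stepper with $O(m/F)$ cells. Lemma 5.2 applies again. □

**PROOF OF THEOREM 1.4.** The condition $F\ge(\log m)^C$ was used only to evaluate (5.9) quickly. Applying a sequence of tabulated maps to a point takes logarithmic space. Under the hypothesis, each bit of (5.9) therefore has a formula of fan-in two and depth $d=O(P)$, with an absolute constant.

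Pad each formula to a complete binary tree, and cut it into slices of $e$ levels. Each subformula within a slice has at most $2^e$ inputs. Its disjunctive normal form is computed in two steps by cells of degree at most $2^{2^e}$. Feed the leaves by the trees of Lemma 5.1.

The delay is $2\lceil d/e\rceil+O(\lambda)$. This is at most $P/4$ if we take first $e$ and then $F_0$ to be large constants. The number of cells is $2^{O(P)}$. The remaining circuits for reading a wide run have constant depth, and so delay $O(\lambda)\le P/4$. Thus Lemma 5.6 gives a far-sighted stepper for every $F_0\le F\le m^{1/20}$, and the proof of Theorem 1.1 gives lag 2. □

## 6. Conclusion

When one input must be read in every step and the lag is at most logarithmic, an $m$-state automaton costs $\Theta(m)$ wires in the worst case. Up to constant factors, these wires can be spread evenly over any number of cells between $\sqrt m$ and $m$. Large weights do not reduce the cost, and neither does lifting one of the two restrictions on the degree.

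For $F$ between a constant and a power of $\log m$, we have attained the optimal number of cells only with logarithmic lag. Whether lag 2 is possible there remains open, although by Theorem 1.4 a negative answer would imply a new circuit lower bound. Our constants are large, and the least admissible $F_0$ is also unknown.
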